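# Extremum seeking optimally aligns a fast, flat sperm helix with a uniform gradient in noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sperm cell must hold the axis of its helical path along a chemical gradient despite sensing noise and rotational diffusion. Its steering has been identified with extremum seeking control, and refined with adaptive gains and on/off responses. Here we determine how much such refinements can achieve. We consider a uniform gradient, white noise after the differentiating first stage of the signaling pathway, and a helix that turns fast compared with both diffusion and steering. In the limit of a flat helix, no causal pathway has a long-run mean alignment above $L(\kappa)=\coth\kappa-1/\kappa$, where $\kappa$ is a signal-to-noise ratio. One constant-gain extremum seeking loop attains this value for every $\kappa$. A helix with pitch parameter $\chi\le1$ also senses a slow concentration ramp, which can add at most a constant times $\chi L'(\kappa)\tanh\kappa$. A continuous on/off pathway with three states attains this order as $\chi\to0$.

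## I. Introduction

Sea urchin sperm swim along helices and bend them toward the source of a chemoattractant [1–3]. Abdelgalil, Aboelkassem and Taha [1] identified this behavior with extremum seeking (ES): the helix is the dither, the signaling pathway is a band-pass filter, and the kinematics demodulate the gradient. They also proposed an adaptive pathway that reproduces the low-gain "on" and high-gain "off" responses seen in experiments [3]. Their analysis is free of noise. With noise there is a limit to how well the cell can align, and we can ask how close ES comes to it.

Friedrich and Jülicher [4] showed that, for a particular pathway in linear response, the mean alignment is a Langevin function. Kromer et al. [5] found numerically that switching between two gains improves chemotaxis in noise. Novak and Friedrich [6] studied Bayesian gradient estimates under rotational diffusion. Bounds over whole classes of strategies are known at a prescribed information rate [7–9]. For a sperm cell, however, the sensor is prescribed, and the information it delivers depends on the steering. The same difficulty arises in tracking a diffusing optical phase, where a constant-gain loop is known to be optimal for strong signals [10,11]. We know of no earlier exact optimum over all causal pathways for helical steering.

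In this letter, we find that optimum when the cell senses only the periodic component of the stimulus. It is attained by constant-gain ES at every signal-to-noise ratio (Theorem 1). The proof replaces the Shannon entropy of the cell's posterior by an entropy built from the ES loop itself. We then bound the value of the on/off response from both sides (Theorem 2). Both results concern an averaged model. Theorem 3 carries them to the kinematics of Ref. [1] in the limit of a fast helix.

## II. A Primer on Nonlinear Filtering

We first describe the averaged model. Let $\mathbf n_t$ be a Brownian motion on the unit sphere with generator $\Delta$. A controller chooses a unit vector $\mathbf h_t$ and observes

$$
d\mathbf Z=\sqrt2\,M\mathbf n\,dt+d\mathbf W,\qquad M=\kappa(I-\mathbf h\mathbf h^{\mathsf T})+\kappa\sqrt{2\chi}\,\mathbf h\mathbf h^{\mathsf T}. \tag{1}
$$

Here $\mathbf W$ is an independent Brownian motion in $\mathbb R^3$, $\kappa>0$, and $0\le\chi\le1$. A *strategy* is any progressively measurable choice of $\mathbf h_t$ from the past of $\mathbf Z$ and from initial data. These data may include random seeds and even $\mathbf n_0$, but they are independent of the future noise. The closed-loop law is defined by Girsanov's theorem.

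Write $x=\mathbf h\cdot\mathbf n$ and $w=1-x^2=|\nabla x|^2$. Let $A_T$ be the supremum of $T^{-1}\int_0^T\mathbb E x\,dt$ over all strategies and initial laws, and put

$$A^*(\kappa,\chi)=\limsup_{T\to\infty}A_T .$$

Integrals without limits denote averages over the sphere.

The controller's knowledge is the posterior density $\pi_t(\mathbf n)$. Observations sharpen it and diffusion flattens it, and in the long run the two effects balance. To weight this balance, take a continuous function $b$ on $\mathbb R$ that lies between two positive constants, and set

$$m(s)=e^{\kappa s}b(s),\qquad B(s)=\int_{-\infty}^s m(s')\,ds' .$$

Write $\pi_t=\lambda e^{\kappa\phi}$, where the number $\lambda>0$ is uniquely fixed by

$$
\int B(\phi)=\int B(x). \tag{2}
$$

**Lemma 1.** *For every strategy, every $T>1$ and every constant $x_*$,*

$$
\mathbb E\int_1^T\!dt\int\pi_t\,b(\phi)\left[|\nabla\phi|^2-w-2\chi(x-x_*)^2\right]\le C, \tag{3}
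$$

*where $C$ depends only on $\kappa$ and $b$.*

The proof is in Appendix A. For $b\equiv1$, this is the known entropy balance of a filter [12]; see also [9].

## III. Modeling the noisy sperm motion

We add rotational diffusion to the kinematics of Ref. [1]:

$$
\dot{\mathbf p}=v\mathbf R\mathbf e_1,\qquad \mathbf R=\mathbf U\mathbf Q,\qquad \dot{\mathbf Q}=\mathbf Q(\widehat{\boldsymbol\Omega}_0+\eta\,\widehat{\boldsymbol\Omega}_1). \tag{4}
$$

Here $\boldsymbol\Omega_i=(\omega_{\parallel i},0,\omega_{\perp i})$ with $\omega_{\perp0}>0$ and $\omega_{\parallel0}\ge0$, and $\eta$ is the response of the pathway. The factor $\mathbf U$ is an isotropic rotational Brownian motion with coefficient $D$. The helix has frequency $\omega=|\boldsymbol\Omega_0|$ and radius $r=v\omega_{\perp0}/\omega^2$.

The stimulus $s$ is an affine function of $\mathbf p$ whose gradient has magnitude $G$. Let $\mathbf n$ be $\mathbf U^{\mathsf T}$ applied to the gradient direction, and let $\mathbf h=\mathbf Q\boldsymbol\Omega_0/\omega$. Then $\mathbf n$ diffuses with generator $D\Delta$, and $x=\mathbf h\cdot\mathbf n$ is the cosine of the angle between the helix axis and the gradient.

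We keep the excitation stage of Ref. [1], with time constant $1/\omega$, and add independent white noise to its output:

$$
\dot\xi=\omega(s-\xi),\qquad z=s-\xi,\qquad dY=z\,dt+\sqrt N\,dW. \tag{5}
$$

This noise arises, for example, when the raw stimulus carries white noise of intensity $N$ and the ambient level is a Brownian motion with variance rate $N\omega^2$. The excitation stage then whitens the sum.

A *pathway* is any causal, possibly randomized, rule that produces $\eta$ from $Y$. It may have arbitrary memory, adaptation and switching. Its *alignment* is $\limsup_T T^{-1}\int_0^T\mathbb Ex\,dt$. We define

$$
\kappa=\frac{Gr}{\sqrt{8DN}},\qquad \chi=\frac{2\omega_{\parallel0}^2}{\omega_{\perp0}^2}, \tag{6}
$$

and from now on use units with $D=N=1$.

The signal $z$ has a periodic component, which measures the gradient across the axis. It also has a slow component, the ramp, which measures the gradient along the axis. After demodulation these give the two terms of $M$ in (1). A flat helix corresponds to $\chi\to0$. The angular velocities simulated in Ref. [1] give $\chi\approx0.24$.

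## IV. An optimal extremum seeking loop

In the averaged model, ES with gain $a$ turns the axis toward the demodulated signal:

$$
d\mathbf h=\sqrt2\,a\,(I-\mathbf h\mathbf h^{\mathsf T})\,d\mathbf Z-2a^2\mathbf h\,dt. \tag{7}
$$

The last term keeps $|\mathbf h|=1$. By Itô's formula, $x$ has generator $(1+a^2)\Delta+2a\kappa w\,\partial_x$, where $\Delta f=(wf')'$. For $a=1$ this is

$$\mathcal A=2(\Delta+\kappa w\,\partial_x).$$

Its stationary law $\mu$ has density proportional to $e^{\kappa x}$, as in Ref. [4]. The mean of $\mu$ is $L=L(\kappa)$ and its variance is $L'=1-L^2-2L/\kappa$.

**Theorem 1.** *If $\chi=0$, then $A_T\le L+C_\kappa/T$ for all $T>1$. Hence*

$$A^*(\kappa,0)=\coth\kappa-1/\kappa ,$$

*and the loop (7) with $a=1$ attains this value for every $\kappa$.*

The proof depends on the choice of weight in Lemma 1. Define

$$
b_0(s)=\frac{\cosh\kappa-s\sinh\kappa-e^{-\kappa s}}{\kappa\sinh\kappa\,(1-s^2)}=\int_0^1e^{-t\kappa s}\,\frac{\sinh\kappa(1-t)}{\sinh\kappa}\,dt. \tag{8}
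$$

Direct differentiation gives

$$
\big((1-s^2)b_0\big)'+\kappa(1-s^2)b_0=L-s,\qquad b_0(\pm1)=\frac{1\mp L}2 . \tag{9}
$$

Thus a function $\alpha$ with $\alpha'=b_0/2$ solves the Poisson equation $\mathcal A\alpha=L-x$ of the ES loop. Unless stated otherwise, $b$ now equals $b_0$ on $[-1,7/4]$ and is extended by constants on both sides.

**Lemma 2.** *Every smooth function $\phi$ on the sphere that satisfies (2) obeys*

$$
\int e^{\kappa\phi}(x-L)\le\frac\kappa2\int m(\phi)\left(|\nabla\phi|^2-w\right). \tag{10}
$$

Equality holds at $\phi=x$. The lemma is proved in Appendix B.

*Proof of Theorem 1.* Let $\langle\cdot\rangle$ denote the expectation averaged over $1\le t\le T$. Multiply (10) by $\lambda$ and apply (3). For every strategy and every $\chi$, we obtain

$$
\langle x\rangle-L\le\chi\kappa\,\big\langle b(\phi)(x-x_*)^2\big\rangle+\frac{C_\kappa}{T-1}. \tag{11}
$$

Setting $\chi=0$ gives the bound. The loop (7) attains it because $\mu$ has mean $L$. ∎

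## V. On/Off Response and Closed Loop Behavior

When $\chi>0$, the ramp tells the cell how well it is aligned. The value of this knowledge is measured by

$$\Gamma(\kappa)=L'(\kappa)\tanh\kappa ,$$

which behaves like $\kappa/3$ for weak signals and like $\kappa^{-2}$ for strong ones. To use the ramp, we let the gain in (7) depend on a filtered copy of it:

$$
a=1-\epsilon y,\qquad dy=-\beta y\,dt+\sqrt{2\beta}\,\big(\mathbf h\cdot d\mathbf Z-2\kappa\sqrt\chi\,L\,dt\big),\qquad \beta=\frac{4L}{\kappa L'}. \tag{12}
$$

For $\epsilon>0$, the gain falls when the ramp is steeper than usual and rises otherwise. This is a continuous on/off response.

**Theorem 2.** *(a) There is an absolute constant $C$ such that, for all $\kappa>0$ and $0\le\chi\le1$,*

$$
A^*(\kappa,\chi)\le L+\min\left(\tfrac12,\,C\chi\right)\Gamma .
$$

*(b) For fixed $\kappa$, the loop (7), (12) with $\epsilon=\sqrt{2\chi/\beta}$ has alignment at least*

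$$
L+\left(\tfrac14-o(1)\right)\chi\Gamma\qquad\text{as }\chi\to0 .
$$

*Proof of (a).* Put $A=\langle x\rangle$ and $V=\langle(x-A)^2\rangle$. We may assume $A\ge L$. We omit terms that are $O(1/T)$ uniformly over strategies. Since $\Delta x=-2x$,

$$2\int\pi x=\kappa\int\pi\,\nabla\phi\cdot\nabla x\le\frac\kappa2\int\pi\,(|\nabla\phi|^2+w).$$

Lemma 1 with $b\equiv1$ and $x_*=A$ therefore gives $2A/\kappa\le\langle w\rangle+\chi V$. Substituting $\langle w\rangle=1-A^2-V$ yields

$$(A-L)(A+L+2/\kappa)+(1-\chi)V\le L'.$$

Because $A+L+2/\kappa\ge2\coth\kappa$, we get $A-L\le\Gamma/2$. This settles the case $\chi\ge1/2$. For $\chi\le1/2$ we also get $V\le2L'$.

Now return to the weight (8). The function $b$ is nonincreasing, $m$ is increasing (Appendix B), and $\kappa b(0)=\tanh(\kappa/2)$. Treating $\phi\ge0$ and $\phi<0$ separately gives

$$\kappa\pi b(\phi)\le(\pi+\lambda)\tanh\kappa .$$

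We have $\kappa B(\phi)\le b(-1)e^{\kappa\phi}$ and $\kappa B(x)\ge b(1)e^{\kappa x}$, so (2) implies

$$\lambda\le\frac{1+L}{1-L}\,\frac{\kappa}{\sinh\kappa}\le C_0L'.$$

The constant $C_0$ is absolute, because the ratio of the middle expression to $L'$ is continuous and has finite limits at $0$ and $\infty$. Equation (11) with $x_*=A$ now gives $A-L\le(2+4C_0)\chi\Gamma$. ∎

Part (b) is proved in Appendix C.

We finally return to the kinematics (4). The part of $\boldsymbol\Omega_1$ that tilts the axis is

$$\nu=(\omega_{\parallel1}\omega_{\perp0}-\omega_{\perp1}\omega_{\parallel0})/\omega .$$

The counterpart of the loop (7), (12) is the pathway

$$
d\eta=\omega\Big[-\eta\,dt+\frac{\sqrt8}{\nu}(1-\epsilon y)\,dY\Big],\qquad dy=-\beta y\,dt+\sqrt{2\beta}\,\big(dY-2\kappa\sqrt\chi\,L\,dt\big). \tag{13}
$$

Together with $\xi$, it has three states. For $\epsilon=0$ the state $y$ is not used, and (5), (13) reduce to the band-pass filter of the textbook ES scheme [1, Eq. (1b)]. In physical units its gain is $\sqrt{8D/N}/\nu$.

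**Theorem 3.** *Consider models (4), (5) with $\omega\to\infty$, with $\kappa$ fixed, and with pitch parameters tending to $\chi\in[0,1]$.*

*(a) For any pathways that satisfy*

$$
|\boldsymbol\Omega_1|^2\,\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\eta^2\,dt=o(\omega^2), \tag{14}
$$

*the upper limit of the alignment is at most $A^*(\kappa,\chi)$.*

*(b) Suppose that $\nu\ne0$ and $|\boldsymbol\Omega_1/\nu|$ is bounded. Then the pathway (13) satisfies (14). For $\epsilon=0$, its alignment tends to $L$. For $\epsilon=\sqrt{2\chi/\beta}$, the lower limit of its alignment obeys the bound of Theorem 2(b).*

Condition (14) says that steering perturbs the helix only slightly during one turn. For a response normalized to unit mean square, as in Ref. [1], it reads $|\boldsymbol\Omega_1|\ll\omega$. The proof is in Appendix D.

## VI. Discussion

On a fast, flat helix, no memory, gain adaptation or switching logic aligns the cell better than the simplest ES filter. The optimal gain is the one at which sensing noise moves the axis exactly as much as rotational diffusion does. It depends on the noise levels but not on the strength of the gradient. The same gain rule appears in optical phase tracking [10,11].

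The on/off response does help, in agreement with Ref. [5], but its benefit comes entirely from the ramp. At $\kappa=10$, ES achieves an alignment of about $0.900$, and in the limit of Theorem 3 no pathway with $\chi\le1$ exceeds $0.905$. As $\chi\to0$, the optimal improvement lies between two absolute multiples of $\chi\Gamma$. We have not determined the exact coefficient.

Our results concern alignment with a uniform gradient. They do not address capture by a finite egg, or helices with $\chi>1$. They also do not bound the speed modulation described in Ref. [1], whose relative size is at most of order $|\boldsymbol\Omega_1|\eta_{\rm rms}/\omega_{\parallel0}$. This ratio vanishes under (14) when $\chi>0$, but it need not vanish for a flat helix.

## Appendix A: Proof of Lemma 1

Let $P^0$ be the reference measure under which $\mathbf Z$ is a Brownian motion independent of $\mathbf n$ and of the initial data. The unnormalized posterior solves the Zakai equation [13],

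$$d\varrho=\Delta\varrho\,dt+\sqrt2\,\varrho\,(M\mathbf n)\cdot d\mathbf Z .$$

Its mass $\int\varrho$ is the likelihood ratio of the data, and $\pi=\varrho/\int\varrho$.

Put $\mathbf X_t=\sqrt2\int_0^tM\,d\mathbf Z$. The function $e^{-\mathbf n\cdot\mathbf X}\varrho$ solves, path by path, a linear parabolic equation with coefficients smooth in $\mathbf n$. So for $t>0$ the posterior is smooth and positive, and the finite-dimensional Itô formula in $\mathbf X$ justifies the calculation below.

Choose $\Psi$ with $\Psi(0)=0$ and $\Psi''(\varrho)=b(\kappa^{-1}\log\varrho)/\varrho$, and define

$$F(\varrho)=\min_{\lambda>0}\ \lambda\int\big[\Psi(\varrho/\lambda)+\kappa B(x)\big].$$

This functional is homogeneous of degree one and does not depend on $\mathbf h$. We have $\varrho\Psi'-\Psi=\kappa B(\kappa^{-1}\log\varrho)$, so the minimizer is given by (2) with $\varrho=\lambda e^{\kappa\phi}$. Implicit differentiation gives

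$$F'(\varrho)[f]=\int\Psi'(\varrho/\lambda)f,\qquad F''(\varrho)[\varrho f,\varrho f]=\min_{c\in\mathbb R}\int\varrho\,b(\phi)(f-c)^2 .$$

Under $P^0$, the drift of $F(\varrho_t)$ is therefore

$$\min_{\mathbf c\in\mathbb R^3}\int\varrho\,b(\phi)|M\mathbf n-\mathbf c|^2-\kappa^2\int\varrho\,b(\phi)|\nabla\phi|^2 .$$

By homogeneity, the drift of $F(\pi_t)$ under the true law $P$ is the same expression with $\pi$ in place of $\varrho$. Taking $\mathbf c=\kappa\sqrt{2\chi}\,x_*\mathbf h$ shows that this drift is at most $-\kappa^2$ times the inner integral in (3).

That integral is bounded below, and $F(\pi)\ge F(1)$ by Jensen's inequality. Localization and Fatou's lemma then bound the left side of (3) by $\kappa^{-2}[\mathbb EF(\pi_1)-F(1)]$.

Finally, $F(\pi)\le C(1+\int\pi\log\pi)$. The relative entropy of $P$ with respect to $P^0$ on $[0,1]$ is at most $2\kappa^2$. Under $P^0$, the density of $\mathbf n_1$ given the data is at most the maximum $H$ of the heat kernel at time one. The chain rule for relative entropy gives $\mathbb E\int\pi_1\log\pi_1\le2\kappa^2+\log H$. ∎

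## Appendix B: Proof of Lemma 2

We reduce to one dimension by symmetrization, and then control the remainder with a Hardy inequality. Throughout, $k=\kappa/2$ and $\ell(x)=\min(1,1+x)$.

**1. The weight.** By the integral in (8), $b_0$ is positive, decreasing and convex. For $s\ge-1$ the integrand decreases in $t$, so $-b_0'\le kb_0$. Consequently, almost everywhere,

$$k\le m'/m\le2k,\qquad 0<q(s):=b'(s)+\kappa b(s)\le\kappa b(s).$$

Up to a positive factor and an additive constant, $(1+s)b_0(s)$ is the slope of the chord of $e^{-\kappa s}$ between $s$ and $1$. Hence

$$(1+s)b_0(s)\ \text{ is increasing.} \tag{B1}$$

**2. Symmetrization.** Put $\Phi(s,x)=q(s)w+2(x-L)$. Since $\int e^{\kappa x}(x-L)=0$, inequality (10) is equivalent to $J\ge0$, where

$$J=\int\Big[m(\phi)|\nabla\phi|^2-m(x)w-\int_x^\phi e^{\kappa s}\Phi(s,x)\,ds\Big].$$

Let $\tilde\Phi=\min\{\Phi,\,2(1-L)\}$. The function $\Phi$ is concave in $x$ and equals $2(1-L)$ at $x=1$, so $\tilde\Phi$ is nondecreasing in $x$. Moreover,

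$$\Phi-2(1-L)=(1-x)\,[q(s)(1+x)-2].$$

For $x\le s$, (B1) gives

$$q(s)(1+x)\le\kappa b(x)(1+x)\le\kappa(1-L)<1,$$

so $\tilde\Phi=\Phi$ there. Replacing $\Phi$ by $\tilde\Phi$ therefore gives a functional $\tilde J\le J$.

Now replace $\phi$ by its rearrangement that increases with $x$. This preserves (2). The spherical Pólya–Szegő inequality states that rearrangement preserves Lipschitz continuity and does not increase the Dirichlet integral [14]. Applied to a primitive of $\sqrt m$ evaluated at $\phi$, it shows that the first term of $\tilde J$ does not increase. For each $s$, the integral of $\tilde\Phi(s,x)$ over $\{\phi>s\}$ does not decrease. So it suffices to prove $\tilde J\ge0$ when $\phi$ is a Lipschitz function on the sphere that depends only on $x$.

Write $\phi=x+u(x)$. Expand $\phi'^2=u'^2+2\phi'-1$, and integrate $2w\,(B(\phi)-B(x))'$ by parts. This gives

$$\tilde J=\mathcal E-2\int\!\!\int_x^\phi e^{\kappa s}K\,ds,\qquad \mathcal E=\int m(\phi)\,w\,u'^2, \tag{B2}$$

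where $K=\min(K_1,K_2)$ and

$$K_1=q(s)w+x-L-2xb(s),\qquad K_2=\tfrac12q(s)w+1-L-2xb(s).$$

**3. The remainder.** We claim that, for almost every $s$,

$$K\ge b(s)(s-x)\ \ (s\le x),\qquad K\le b(s)\min(s-x,\ell)\ \ (s\ge x). \tag{B3}$$

For $s\le x$, (B1) gives $K_2\ge2b(1)-2xb(s)\ge(1+s-2x)b(s)\ge(s-x)b(s)$. It remains to treat $K_1$.

*The range $-1<s<7/4$.* The quadratic $x\mapsto K_1$ vanishes at $x=s$ by (9). Its values at $x=\pm1$ then determine it:

$$K_1=(s-x)\,[(1+x)P_+-(1-x)P_-],\qquad P_\pm=\frac{b(\pm1)-b(s)}{s\mp1}.$$

Convexity gives $0<P_+\le P_-$, and (B1) gives $2P_+\le b(s)$. So the bracket is at most $x_+b(s)$, where $x_+=\max(x,0)$. Since $x(7/4-x)<1$, both bounds in (B3) follow.

*The range $s<-1$.* Here $K_1\ge-L(1+x)\ge b(-1)(s-x)$.

*The range $s>7/4$.* At $7/4$ the function $q$ jumps by $|b_0'(7/4)|$, which is at most $\frac4{11}b(7/4)$ by (B1). Hence

$$K_1/b\le x_+\left(\tfrac74-x\right)+\tfrac4{11}w .$$

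For $x\le0$, the right side is at most $1+x=\ell\le s-x$. For $x\ge0$, its maximum is below $0.93$. It is also at most $7/4-x$, because $\frac4{11}(1+x)\le\frac74-x$. This proves (B3).

By (B2) and (B3), it is enough to prove

$$2\int\!\!\int_0^u m(x+t)\min(t,\ell)\,dt\le\mathcal E\qquad\text{when}\qquad\int\!\!\int_0^u m(x+t)\,dt=0. \tag{B4}$$

The second relation is (2).

**4. A Hardy inequality.** Let $x_0\in(0,1)$ solve $2x=k(1-x^2)$. Put $d=x-x_0$ and $\varkappa=1+kx_0=\sqrt{1+k^2}$. Then

$$2x-kw=d\,(2\varkappa+kd),\qquad k(1-x_0)=k+1-\varkappa<1 .$$

As in the one-dimensional theory of logarithmic Sobolev inequalities [15], we anchor $u$ at one point. Let $\gamma=u(x_0)$ and

$$\zeta(x)=\int_\gamma^{u(x)}\sqrt{m(x+t)}\,dt .$$

Then $\zeta(x_0)=0$ and $\zeta'=\sqrt{m(\phi)}\,u'+\bar k\zeta$, for some function $\bar k(x)\in[k/2,k]$. For any $\theta(x)$,

$$(\zeta'-\bar k\zeta)^2\ge2\theta\zeta(\zeta'-\bar k\zeta)-\theta^2\zeta^2 .$$

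Multiply by $w$ and integrate by parts on each side of $x_0$. For the choices of $\theta$ below, the boundary terms $w\theta\zeta^2$ vanish. We obtain

$$\mathcal E\ge\int\Lambda\zeta^2,\qquad \Lambda=-(w\theta)'-w\theta^2-2\bar kw\theta .$$

For $x<x_0$, take $\theta=1/d<0$. Using $\bar k\ge k/2$,

$$\Lambda\ge(2x-kw)/d=2+k(x+x_0)\ge1+k(1+x).$$

For $x>x_0$, take $\theta=1/d-k/2>0$. Using $\bar k\le k$,

$$\Lambda\ge(2x-kw)\theta+\tfrac14k^2w\ge(2\varkappa+kd)(1-kd/2)\ge1+\varkappa .$$

The last product decreases in $d$ and equals $1+\varkappa$ at $x=1$. Since $\varkappa\ge k$, both cases give

$$\mathcal E\ge\int(1+k\ell)\,\zeta^2. \tag{B5}$$

**5. Using the constraint.** We find a constant $\tau$, independent of $x$, such that

$$2\int_0^um(x+t)\,[\min(t,\ell)-\tau]\,dt\le(1+k\ell)\,\zeta^2. \tag{B6}$$

Averaging (B6) over the sphere and applying (B5) then proves (B4).

Let $S(t)=(1-e^{-kt})/k$. For $t\ge0$ we have $S(t)\ge t/(1+kt)$, and so

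$$(1+k\ell)S(t)\ge\min(t,\ell). \tag{B7}$$

The logarithmic derivative of $\sqrt m$ lies in $[0,k]$. Expanding $\zeta^2$ as a double integral therefore gives

$$\frac{\zeta^2}2\ge\int_\gamma^um(x+t)S(t-\gamma)\,dt\ \ (u\ge\gamma),\qquad \frac{\zeta^2}2\ge\int_u^\gamma m(x+t)(\gamma-t)\,dt\ \ (u\le\gamma). \tag{B8}$$

*Case $\gamma\ge0$.* Take $\tau=\gamma$. The integrand in (B6) is nonpositive on $[0,\gamma]$, which settles $0\le u\le\gamma$. For $u>\gamma$, use $\min(t,\ell)-\gamma\le\min(t-\gamma,\ell)$ together with (B7) and (B8). For $u<0$, the second bound in (B8) applies directly.

*Case $\gamma=-g<0$.* Take $\tau=-S(g)$. For $t\ge0$, the identity $S(t+g)=S(g)+(1-kS(g))S(t)$ and (B7) give

$$(1+k\ell)S(t+g)\ge\min(t,\ell)+S(g).$$

With (B8), this settles $u\ge0$.

For $u<0$, (B8) shows that the left side of (B6) minus $\zeta^2$ is at most

$$2\int_0^{|u|}m(x-t)\,[\min(t,g)-S(g)]\,dt. \tag{B9}$$

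The bracket changes sign once, from negative to positive, and its integral against $e^{-kt}$ over $(0,\infty)$ is zero. The function $e^{kt}m(x-t)\mathbf 1_{t<|u|}$ is nonincreasing. Hence (B9) is nonpositive, and (B6) holds. ∎

## Appendix C: Proof of Theorem 2(b)

Under (7) and (12), the pair $(x,y)$ has generator

$$\mathcal G=(1-\epsilon y)\mathcal A+\epsilon^2y^2\Delta+\beta(\partial_y^2-y\,\partial_y)+2\kappa\sqrt{2\beta\chi}\,(x-L)\,\partial_y. \tag{C1}$$

Call a law $\langle\cdot\rangle$ *stationary* if it has all moments and $\langle\mathcal Gf\rangle=0$ for every $f$ that is smooth in $x$ and polynomial in $y$. All limit points of the time-averaged laws are stationary. We prove the bound for every stationary law.

Testing with powers of $y$ bounds the moments uniformly in $\chi$. As $\chi\to0$, any limit of stationary laws is stationary for $\mathcal A+\beta(\partial_y^2-y\partial_y)$. Testing with eigenfunctions of $\mathcal A$ times Hermite polynomials identifies this limit as $\mu\otimes\mathcal N(0,1)$.

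Testing with the Poisson solution $\alpha$ gives

$$\langle x\rangle-L=\epsilon\langle y(x-L)\rangle+\epsilon^2\langle y^2\Delta\alpha\rangle. \tag{C2}$$

Integration by parts and (9) give $\mu(\Delta\alpha)=-\frac\kappa2\mu(wb_0)=-\kappa L'/2$.

Next let $f=(\beta-\mathcal A)^{-1}(x-L)$, which is smooth, and test with $yf$. The last coefficient in (C1) equals $2\beta\kappa\epsilon$, so

$$\langle y(x-L)\rangle=2\beta\kappa\epsilon\,\langle(x-L)f\rangle-\epsilon\langle y^2\mathcal Af\rangle+O(\epsilon^2).$$

Here $\langle y^2\mathcal Af\rangle\to\mu(\mathcal Af)=0$. The operator $\mathcal A$ is self-adjoint in $L^2(\mu)$, and $-\mu(x\mathcal Ax)=2\mu(w)=4L/\kappa$. The Cauchy–Schwarz inequality therefore gives

$$\mu\big((x-L)f\big)\ge\frac{L'^2}{\beta L'+4L/\kappa}=\frac{L'}{2\beta}.$$

Substituting in (C2),

$$\langle x\rangle-L\ge\tfrac12\epsilon^2\kappa L'-o(\chi)=\chi\,\frac{\kappa^2L'^2}{4L}-o(\chi).$$

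Finally, $\kappa^2L'\ge L\tanh\kappa$. This is Lazarević's inequality $(\sinh\kappa/\kappa)^3\ge\cosh\kappa$ [16] in another form. So the coefficient of $\chi$ is at least $\Gamma/4$. ∎

## Appendix D: Proof of Theorem 3

Use the right-handed body basis

$$\mathbf a_1=(\omega_{\perp0},0,-\omega_{\parallel0})/\omega,\qquad \mathbf a_2=\mathbf e_2,\qquad \mathbf a_3=\boldsymbol\Omega_0/\omega .$$

Let $\mathbf l=v(\omega I+\widehat{\boldsymbol\Omega}_0)^{-1}\mathbf e_1$. By (6),

$$G\mathbf l=\sqrt2\,\kappa(\mathbf a_1-\mathbf a_2)+2\kappa\sqrt\chi\,\mathbf a_3+o(1), \tag{D1}$$

where the error accounts for the convergence of the pitch parameter. The excitation obeys $\dot z=Gv\,\mathbf n\cdot\mathbf Q\mathbf e_1-\omega z$, and so it is bounded.

**(a)** The residual $\tilde z=z-G\,\mathbf n\cdot\mathbf Q\mathbf l$ satisfies

$$d\tilde z=-\omega\tilde z\,dt-G\eta\,\mathbf n\cdot\mathbf Q(\boldsymbol\Omega_1\times\mathbf l)\,dt-G\,\mathbf Q\mathbf l\cdot d\mathbf n .$$

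By (14), its long-run mean square tends to zero.

Divide time into turns $I_i=[t_i,t_i+\tau)$, where $\tau=2\pi/\omega$. On $I_i$, define

$$\mathbf h_i=\mathbf h_{t_i},\qquad \mathbf Q^0_t=\mathbf Q_{t_i}e^{(t-t_i)\widehat{\boldsymbol\Omega}_0},\qquad \boldsymbol\varphi_t=\mathbf Q_t^0(\mathbf a_1-\mathbf a_2+\mathbf a_3).$$

These are known at time $t_i$, and $\int_{I_i}\boldsymbol\varphi\boldsymbol\varphi^{\mathsf T}dt=\tau I$. Let $\bar{\mathbf n}_i$ be the mean of $\mathbf n$ over $I_i$, and put

$$z^0=\sqrt2\,\boldsymbol\varphi\cdot M(\mathbf h_i)\bar{\mathbf n}_i .$$

We have $\|\mathbf Q-\mathbf Q^0\|\le|\boldsymbol\Omega_1|\int_{I_i}|\eta|\,dt$ and $\mathbb E|\mathbf n-\bar{\mathbf n}_i|^2=O(\tau)$. With (D1) and (14), it follows that $z-z^0$ and $\mathbf h-\mathbf h_i$ have long-run mean squares at most $\delta_\omega$, where $\delta_\omega\to0$.

A strategy for (1) can now imitate the pathway. It holds $\mathbf h_i$ during $I_i$ and records the increment $\mathbf Z_i$ of $\mathbf Z$. At the end of the turn, it feeds the pathway the input

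$$dY=\frac{\boldsymbol\varphi\cdot\mathbf Z_i}{\tau}\,dt+dW'-\frac{\boldsymbol\varphi}{\tau}\cdot\Big(\int_{I_i}\boldsymbol\varphi\,dW'\Big)dt,$$

where $W'$ is a private Brownian motion. The output of the pathway determines $\mathbf h_{i+1}$. Given the path of $\mathbf n$, the input is $z^0dt$ plus standard white noise.

Group the turns into windows of equal length $T'\in[T,T+1]$. In each window, start the imitation from the true past, which serves as its initial data. By Girsanov's theorem, the relative entropy of the true law with respect to the imitated law is $\frac12\mathbb E\int(z-z^0)^2dt$, integrated over the window.

Apply Pinsker's inequality to the window average of $\mathbf h_i\cdot\mathbf n$, and then Jensen's inequality across windows. The alignment of the pathway is at most

$$A_{T'}+\sqrt{T'\delta_\omega}+\sqrt{\delta_\omega}.$$

Let $\omega\to\infty$, and then $T\to\infty$.

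**(b)** Let $(g_1,g_2,x)$ be the coordinates of $\mathbf Q^{\mathsf T}\mathbf n$ in the body basis, and let $a=1-\epsilon y$. Split $\nu\eta=\sqrt\omega\,j+\varsigma$, where

$$dj=-\omega j\,dt+\sqrt{8\omega}\,a\,dW,\qquad \dot\varsigma=\omega(\sqrt8\,az-\varsigma).$$

Since $z$ is bounded, all long-run moments of $y$, $j$ and $\varsigma$ are bounded uniformly in $\omega$. In particular the left side of (14) is $O(\omega)$.

The point $(g_1,g_2,x)$ has generator $\omega\mathcal R+\nu\eta\,\mathcal J+\Delta$, where

$$\mathcal R=g_2\partial_1-g_1\partial_2,\qquad \mathcal J=x\,\partial_2-g_2\,\partial_x+\frac{\boldsymbol\Omega_1\cdot\mathbf a_3}{\nu}\mathcal R .$$

Let $\Pi_\omega$ be any limit point of the time-averaged laws of $(g_1,g_2,x,y,z,j,\varsigma)$. It annihilates the full generator $\mathcal G_\omega$. Let $\Pi$ be a limit point of $\Pi_\omega$ as $\omega\to\infty$. Then $\Pi$ annihilates the fast generator $\lim\mathcal G_\omega/\omega$.

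A probability measure that annihilates the generator of a well-posed martingale problem is invariant (Echeverría's theorem [17, Thm. 4.9.17]). The fast process freezes $(x,y)$, rotates $(g_1,g_2)$ uniformly, and drives stable linear filters. So under $\Pi$, given $(x,y)$, the phase of $(g_1,g_2)$ is uniform, $j$ is an independent $\mathcal N(0,4a^2)$ variable, and

$$z=\sqrt2\,\kappa(g_1-g_2)+2\kappa\sqrt\chi\,x,\qquad \varsigma=4\kappa a\,(\sqrt{2\chi}\,x-g_2).$$

We now use the perturbed test function method [17]. For $f(x,y)$ as in Appendix C, put $f_1=\frac12j(g_1-g_2)f_x$. The terms of order $\sqrt\omega$ cancel, and

$$
\begin{aligned}
\mathcal G_\omega(f+\omega^{-1/2}f_1)={}&\Delta f-\varsigma g_2f_x+j\mathcal Jf_1+2a\sqrt\beta\,(g_1-g_2)f_{xy}\\
&+\beta(f_{yy}-yf_y)+\sqrt{2\beta}\,(z-2\kappa\sqrt\chi L)f_y+O(\omega^{-1/2}).
\end{aligned}
$$

Average under $\Pi$, given $(x,y)$. The second term becomes $2a\kappa wf_x$. The third becomes $2a^2(\frac w2f_{xx}-xf_x)=a^2\Delta f$. The fourth vanishes, and $z$ becomes $2\kappa\sqrt\chi\,x$. The total is $\mathcal Gf$, with $\mathcal G$ as in (C1).

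The law of $(x,y)$ under $\Pi$ is therefore stationary in the sense of Appendix C. For $\epsilon=0$, equation (C2) gives the mean $L$. For $\epsilon=\sqrt{2\chi/\beta}$, the lower bound of Appendix C applies. ∎

## References

[1] M. Abdelgalil, Y. Aboelkassem and H. Taha, Sea urchin sperm exploit extremum seeking control to find the egg, arXiv:2108.13634.

[2] B. M. Friedrich and F. Jülicher, Chemotaxis of sperm cells, Proc. Natl. Acad. Sci. USA **104**, 13256 (2007).

[3] J. F. Jikeli et al., Sperm navigation along helical paths in 3D chemoattractant landscapes, Nat. Commun. **6**, 7985 (2015).

[4] B. M. Friedrich and F. Jülicher, Steering chiral swimmers along noisy helical paths, Phys. Rev. Lett. **103**, 068102 (2009).

[5] J. A. Kromer, S. Märcker, S. Lange, C. Baier and B. M. Friedrich, Decision making improves sperm chemotaxis in the presence of noise, PLoS Comput. Biol. **14**, e1006109 (2018).

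[6] M. Novak and B. M. Friedrich, Bayesian gradient sensing in the presence of rotational diffusion, arXiv:2002.08138.

[7] H. H. Mattingly, K. Kamino, B. B. Machta and T. Emonet, *Escherichia coli* chemotaxis is information limited, Nat. Phys. **17**, 1426 (2021).

[8] J. M. Betancourt, M. P. Leighton, T. Emonet, B. B. Machta and M. C. Abbott, Discrete turn strategies emerge in information-limited navigation, arXiv:2602.23324.

[9] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta and M. C. Abbott, Passive entropy rate bounds the information required for feedback control, arXiv:2607.16639.

[10] D. W. Berry and H. M. Wiseman, Adaptive quantum measurements of a continuously varying phase, arXiv:quant-ph/0111013.

[11] D. T. Pope, H. M. Wiseman and N. K. Langford, Adaptive phase estimation is more accurate than non-adaptive phase estimation for continuous beams of light, arXiv:quant-ph/0405066.

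[12] S. K. Mitter and N. J. Newton, Information and entropy flow in the Kalman–Bucy filter, J. Stat. Phys. **118**, 145 (2005).

[13] A. Bain and D. Crisan, *Fundamentals of Stochastic Filtering* (Springer, 2009).

[14] A. Baernstein II, *Symmetrization in Analysis* (Cambridge University Press, 2019).

[15] S. G. Bobkov and F. Götze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, J. Funct. Anal. **163**, 1 (1999).

[16] D. S. Mitrinović, *Analytic Inequalities* (Springer, 1970).

[17] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986).
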